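# Two-Clustering in Causal Attention: A Short Proof by a Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two-cluster theorem of Nguyen, Pham, Do, Nguyen and Vo (NeurIPS 2026) for causal attention with time-dependent parameters. When the earlier tokens converge to the top eigenvector axis of the value matrix, the limiting vector field of the next token is a positive multiple of the gradient of an explicit potential. This potential has at most $2d$ critical points, so every trajectory converges. One quadratic inequality then controls all trajectories with a given off-axis limit. The proof is elementary, needs assumptions only on the limiting parameters, and gives full convergence in place of convergence along a subsequence. By induction, all tokens reach the two clusters from almost every initial configuration. We also correct the count of exceptional trajectories in the original statement, which must allow for a sign.

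## 1 Introduction

A Transformer [14] updates a sequence of token representations layer by layer. If depth is treated as time, the tokens become interacting particles on a sphere, and their tendency to cluster becomes a question about differential equations [4].

Under a causal mask, a token interacts only with itself and its predecessors. Karagodin, Polyanskiy and Rigollet [5] observed that this destroys the gradient structure of the full system, but allows the tokens to be studied one at a time. They predicted two antipodal clusters when the value matrix has distinct positive eigenvalues. Nguyen et al. [12] proved a version of this prediction under a block condition on the query–key matrix. Yi [16] then showed that the prediction can fail without that condition.

To our knowledge, the argument of [12] is the only earlier proof of the block-condition theorem. This paper gives a simpler one.

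| Work | Parameters | Initial data | Key techniques | Results |
|---|---|---|---|---|
| [5] | $V=I_d$, constant $Q,K$ | Almost all | Stable manifolds | One cluster |
| [1] | Symmetric $V$ | One hemisphere | Lyapunov stability | One cluster |
| [12] | Block condition at all times, convergence, $V'\to0$ | Predecessors converge to the axis | Angular coordinates, moving root | Last token returns to the axis |
| [16] | Constant, outside the block condition | An open set | Linearization | Off-axis attractors |
| Here | Block condition in the limit | Almost all | A potential and a quadratic form | All tokens converge to the axis |

*Table 1: Long-time results for causal attention.*

### 1.1 Background: The Causal Flow and the Two-Cluster Theorem

Let $d\ge2$ and $\beta>0$. Let $V(t)$ and $\mathcal T(t)=Q(t)^\top K(t)$ be continuous $d\times d$ matrix functions. The tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ evolve by

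$$
\dot x_i=\mathbf P_{x_i}\Big(\sum_{j\le i}a_{ij}\,V(t)x_j\Big),
\qquad
a_{ij}=\frac{e^{\beta\langle x_i,\mathcal T(t)x_j\rangle}}{\sum_{k\le i}e^{\beta\langle x_i,\mathcal T(t)x_k\rangle}},
\tag{1}
$$

where $\mathbf P_xv=v-\langle v,x\rangle x$. Conjecture 1 of [5] concerns constant parameters, with $V$ having $d$ distinct positive eigenvalues. It asserts that, from almost every initial configuration, each token converges to one of the two unit eigenvectors for the largest eigenvalue.

The main theorem of [12] is its Theorem C.1, stated informally there as Theorem 4.2. It reads as follows in an orthonormal eigenbasis $e_1,\dots,e_d$ of the value matrix.

**Theorem 1.1** (Nguyen et al. [12]). *Let $V(t)$ be diagonal with strictly decreasing entries, and let*

$$
\mathcal T(t)=\begin{pmatrix}m_0(t)&0\\0&m_1(t)I_{d-1}+\mathcal B(t)\end{pmatrix},
$$

*where $\mathcal B(t)$ is skew-symmetric, $m_0(t)>0$ and $m_1(t)<m_0(t)+\frac1{2\beta}$. Suppose that $V(t)$ and $\mathcal T(t)$ converge, that $V'(t)\to0$, and that the limit of $V(t)$ has strictly decreasing diagonal entries, the first of them positive. Fix $x_1,\dots,x_{L-1}$, each converging to $e_1$ or $-e_1$. Then one of the following holds.*

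1. *$x_L(t_n)\to\pm e_1$ along some sequence $t_n\to\infty$.*
2. *For some $\ell\ge2$, the coordinates of $x_L$ with indices $j\ne1,\ell$ tend to zero. All solutions that share these coordinates with $x_L$ satisfy alternative 1, with at most one exception (for each eventual sign of the $\ell$-th coordinate).*

The words in parentheses are not in [12]. Without them the statement is false, as the example in Remark 4.3 shows.

### 1.2 Main contributions

- **A potential for each token.** The limiting equation of the last token is a gradient flow up to a positive factor. This gives convergence and dimension reduction in one step (Theorem 2.2).
- **One inequality for the exceptional trajectories.** A quadratic form in the difference of two solutions gives both conditional uniqueness and a null exceptional set (Theorem 3.1).
- **Two clusters for the whole sequence.** We obtain Theorem 1.1 with full convergence (Theorem 4.1). Its conclusion then matches its hypothesis on the predecessors, so it can be iterated over the tokens (Corollary 4.2).

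**Difficulties in the earlier proof.** The proof in [12] works without a Lyapunov function. It removes transverse coordinates one at a time, using spherical angles and a ratio of the inherited error to the transverse radius. It then reduces to a perturbed scalar equation, separates cases by the signs of the drift at the endpoints, tracks a moving root and its velocity, and changes variables to compare two solutions.

**The present approach.** Under the block condition, the limiting attention weights depend only on the first coordinate of the token. After division by the self-attention weight, the pull of the predecessors has the form $\psi(y_1)e_1$, and any such field is a gradient. This observation replaces the angular analysis, the case distinction and the moving root. We keep from [12] the limiting equation and the monotonicity computation (6), and we rederive both.

**Organization.** Section 2 introduces the potential, Section 3 treats the off-axis limits, and Section 4 states the main theorem. Its complete proof consists of Appendices B–D and Lemma F.1. Appendix A credits the tools.

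## 2 Gradient Structure and Dimension Reduction

We constrain only the limits of the parameters.

**Assumption 2.1** (Limiting parameters). *The continuous matrices $V(t)$ and $\mathcal T(t)$ converge to*

$$
V_\infty=\operatorname{diag}(\lambda_1,\dots,\lambda_d),
\qquad
\mathcal T_\infty=\begin{pmatrix}m_0&0\\0&m_1I_{d-1}+\mathcal B\end{pmatrix},
$$

*where*

$$
\lambda_1>\dots>\lambda_d,\qquad \lambda_1>0,\qquad \mathcal B^\top=-\mathcal B,\qquad m_0\ge0,\qquad m_1\le m_0+\tfrac1{2\beta}.
$$

The hypotheses of Theorem 1.1 imply this assumption on letting $t\to\infty$.

Fix predecessors with $x_j(t)\to\sigma_je_1$, where $\sigma_j\in\{\pm1\}$ for $j<L$. The case $L=1$ is allowed, with empty sums equal to zero. Write $y=(y_1,\dots,y_d)=x_L$. The last equation of (1) becomes an equation on the sphere,

$$
\dot y=f(t,y),
\tag{2}
$$

and a *solution* will mean a solution of (2). Define

$$
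E(s)=e^{\beta(m_1+(m_0-m_1)s^2)},\qquad
H(s)=\lambda_1\sum_{j<L}\sigma_je^{\beta m_0\sigma_js},\qquad
\psi=\frac HE.
$$

The potential is

$$
\Phi(y)=\frac12\langle y,V_\infty y\rangle+\int_0^{y_1}\psi(s)\,ds.
\tag{3}
$$

Its critical points are determined by the functions

$$
g_\ell(s)=(\lambda_1-\lambda_\ell)s+\psi(s),\qquad 2\le\ell\le d.
$$

**Theorem 2.2** (Convergence and dimension reduction). *Under Assumption 2.1, each $g_\ell$ has at most one zero $r_\ell$ in $(-1,1)$, and $g_\ell'(r_\ell)>0$ when this zero exists. Every solution converges to $e_1$, to $-e_1$, or to one of the points*

$$
p_\ell^\pm=r_\ell\,e_1\pm\sqrt{1-r_\ell^2}\;e_\ell.
$$

The function $\Phi(y(t))$ need not be monotone. However, its derivative is nonnegative up to a vanishing error, and the error cannot push it down through a regular value at late times. The proof is in Appendix B.

The same reasoning gives the hierarchical suppression of [12, Theorem C.6], which needs no block condition. We state it with the bounds on the parameters made explicit. It is not used for the main theorem.

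**Proposition 2.3** (Arbitrary query–key matrices). *In place of Assumption 2.1, suppose that $\mathcal T(t)$ and $V(t)=\operatorname{diag}(\lambda_1(t),\dots,\lambda_d(t))$ are bounded, and that $\inf_t(\lambda_j(t)-\lambda_{j+1}(t))>0$ for each $j<d$. Put*

$$
\varepsilon=\sum_{j<L}\|x_j-\sigma_je_1\|,\qquad R=(y_2^2+\dots+y_d^2)^{1/2}.
$$

*If $R>0$ for large $t$ and $\varepsilon/R\to0$, then $(0,y_2,\dots,y_d)/R$ converges to $e_k$ or $-e_k$ for some $k\ge2$.*

## 3 Instability of the Off-Axis Limits

At $p_\ell^\pm$, the coordinates with index below $\ell$ expand and those with index above $\ell$ contract. Two solutions with this limit therefore cannot differ mainly in the expanding coordinates.

**Theorem 3.1** (Cone inequality). *Under Assumption 2.1, let $p$ be one of the points $p_\ell^\pm$. There are a time $T$ and a neighborhood $U$ of $p$, on which $y_\ell$ has a fixed sign, with the following property. If $t_0\ge T$, and two solutions $y,\tilde y$ converge to $p$ and lie in $U$ for all $t\ge t_0$, then*

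$$
\sum_{j<\ell}\big(y_j(t_0)-\tilde y_j(t_0)\big)^2\le\sum_{j>\ell}\big(y_j(t_0)-\tilde y_j(t_0)\big)^2.
\tag{4}
$$

In Appendix C we show that the left side minus the right side is nondecreasing in time. Since it tends to zero, it is never positive.

## 4 Convergence to the Dominant Direction

Call a solution *exceptional* if it converges neither to $e_1$ nor to $-e_1$.

**Theorem 4.1** (Main theorem). *Let Assumption 2.1 hold, and fix $x_1,\dots,x_{L-1}$, each converging to $e_1$ or $-e_1$.*

1. *For every exceptional solution $y$ there is an index $\ell\ge2$ such that $y_j(t)\to0$ for all $j\ne1,\ell$, while $y_\ell(t)$ has a nonzero limit.*
2. *For such $y$ and $\ell$, consider all solutions $\tilde y$ with $\tilde y_j\equiv y_j$ for $j\ne1,\ell$. At most one of them is exceptional for each eventual sign of $\tilde y_\ell$.*
3. *The initial values of the exceptional solutions form a null set in $\mathbb S^{d-1}$.*

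A solution that is not exceptional satisfies alternative 1 of Theorem 1.1 along every sequence $t_n\to\infty$. Parts 1 and 2 therefore prove Theorem 1.1. Part 3 allows an induction on the tokens.

**Corollary 4.2** (Two clusters). *Under Assumption 2.1, for every $L$ and almost every initial configuration in $(\mathbb S^{d-1})^L$, each token in (1) converges to $e_1$ or $-e_1$.*

In particular, Conjecture 1 of [5] holds when $V$ is symmetric and $Q^\top K=I_d$.

**Remark 4.3** (The exceptional count is sharp). Take $d=L=2$, $\beta=1$, $V=\operatorname{diag}(2,1)$, $\mathcal T=I_2$ and $x_1\equiv e_1$. The hypotheses of Theorem 1.1 hold, and $g_2(s)=s+2e^{s-1}$ changes sign on $(-1,0)$. Hence $p_2^+$ and $p_2^-$ are two stationary exceptional solutions. There are no further coordinates to distinguish them. The single exception in [12] must therefore be counted once for each sign. Indeed, the scalar equation for $y_1$ used there is in general determined only after that sign is chosen.

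The restriction to solutions with shared coordinates is also needed. For $L=1$ and $V\equiv V_\infty$, every solution starting on the equator $\{y_1=0\}$ is exceptional.

**Remark 4.4** (Limitations of Assumption 2.1). The constant $1/(2\beta)$ cannot be increased: for each larger value of $m_1-m_0$, Yi [16, Section 4] gives planar examples with off-axis attractors. Off-axis limits also occur on open sets when $\lambda_1<0$ [12, Theorem 4.3]. Trained models need not have convergent parameters or the block structure.

## 5 Conclusion

Under the block condition, each token asymptotically climbs a potential determined by the limits of its predecessors. The potential has finitely many critical points, and those off the dominant axis attract only a null set. These two facts give the theorem of [12], together with almost-everywhere two-clustering of the entire sequence.

# Appendix

## A Related Works

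**Token dynamics and potentials.** For one token, the limiting equation is Oja's flow [13], and (3) is half the Rayleigh quotient. Altafini [2] develops the link between this flow and attention. Gradient structures for unmasked attention are used in [4, 7]. For two causal tokens in the plane with constant parameters, Yi [16, Section 4] classifies the equilibria for diagonal query–key matrices and proves almost-everywhere convergence when the equilibria are hyperbolic. We have not seen the potential (3) used for a token with predecessors.

**Asymptotically autonomous equations.** The use of a Lyapunov function of the limiting equation is classical [9, 10, 3]. Lemma F.1 is an elementary case of this principle, and its last step is the argument of Barbalat's lemma.

**Cones and saddle avoidance.** Cone conditions belong to the Hadamard–Perron theory [6]. See [17] for their formulation by quadratic forms and [15] for stable sets of nonautonomous equations. Pulling back a local null set is the standard way to prove saddle avoidance [8, 11]. A scalar comparison of two exceptional solutions already appears in [12, Theorem E.1].

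None of these results is assumed below.

## B Deriving the Limiting Dynamics

### B.1 The gradient identity

The right side of (2) is a smooth function of $y$ and of the parameters $(V,\mathcal T,x_1,\dots,x_{L-1})$. These parameters converge. Hence $f(t,\cdot)$ converges uniformly, together with its first derivatives, to the field $f_\infty$ obtained by substituting their limits.

For $\|y\|=1$, the skew part $\mathcal B$ drops out of the scores:

$$
\langle y,\mathcal T_\infty y\rangle=m_1+(m_0-m_1)y_1^2,
\qquad
\langle y,\mathcal T_\infty\sigma_je_1\rangle=m_0\sigma_jy_1.
$$

Before normalization, the token therefore contributes $E(y_1)V_\infty y$ to the attention sum, and its predecessors contribute $H(y_1)e_1$. Let

$$
a(s)=\frac{E(s)}{E(s)+\sum_{j<L}e^{\beta m_0\sigma_js}}>0
$$

be the limiting self-attention weight. Writing $\nabla$ for the gradient on the sphere, we obtain

$$
f_\infty(y)=a(y_1)\,\mathbf P_y\big(V_\infty y+\psi(y_1)e_1\big)=a(y_1)\,\nabla\Phi(y).
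\tag{5}
$$

### B.2 Proof of Theorem 2.2

**Step 1: The zeros of $g_\ell$.** We have $Eg_\ell=(\lambda_1-\lambda_\ell)sE+H$. For $|s|<1$,

$$
(Eg_\ell)'(s)=(\lambda_1-\lambda_\ell)E(s)\big(1-2\beta(m_1-m_0)s^2\big)+\lambda_1\beta m_0\sum_{j<L}e^{\beta m_0\sigma_js}>0.
\tag{6}
$$

The first term is positive because $2\beta(m_1-m_0)\le1$, and the second is nonnegative. Since $E>0$, the function $g_\ell$ has at most one zero $r_\ell$ in $(-1,1)$. At that zero, $g_\ell'=(Eg_\ell)'/E>0$.

**Step 2: The critical points.** A point $y$ is critical for $\Phi$ exactly when

$$
V_\infty y+\psi(y_1)e_1=\mu y\quad\text{for some }\mu\in\mathbb R.
$$

If $y\ne\pm e_1$, choose $\ell\ge2$ with $y_\ell\ne0$. The $\ell$-th equation gives $\mu=\lambda_\ell$. Since the eigenvalues are distinct, $y_j=0$ for $j\ne1,\ell$. The first equation is then $g_\ell(y_1)=0$, so $y=p_\ell^\pm$. Thus there are at most $2d$ critical points.

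**Step 3: Convergence.** Along any solution, $\dot y$ is bounded, and (5) gives

$$
\frac{d}{dt}\Phi(y)=a(y_1)\|\nabla\Phi(y)\|^2+o(1).
$$

By Lemma F.1 with $D(y)=a(y_1)\|\nabla\Phi(y)\|^2$, the solution converges to a critical point. $\square$

## C The Cone Inequality

*Proof of Theorem 3.1.* On the open hemisphere about $\pm e_\ell$ that contains $p$, use the coordinates $z=(y_j)_{j\ne\ell}$. Equation (2) becomes $\dot z=F(t,z)$, and $F(t,\cdot)\to F^\infty$ in $C^1$ near $p$. Put

$$
S=\sum_{j\ne1,\ell}(\lambda_j-\lambda_\ell)y_j^2.
$$

Eliminating $y_\ell^2$ by $\|y\|=1$ gives

$$
\big\langle y,\,V_\infty y+\psi(y_1)e_1\big\rangle=\lambda_\ell+y_1g_\ell(y_1)+S.
$$

Hence, by (5),

$$
\begin{aligned}
F^\infty_1&=a(y_1)\big[(1-y_1^2)g_\ell(y_1)-y_1S\big],\\
F^\infty_j&=a(y_1)\big[\lambda_j-\lambda_\ell-y_1g_\ell(y_1)-S\big]y_j\qquad(j\ne1,\ell).
\end{aligned}
$$

At $p$, we have $g_\ell(y_1)=0$ and $y_j=0$ for $j\ne1,\ell$, and $S$ vanishes to second order. The Jacobian of $F^\infty$ at $p$ is therefore the diagonal matrix $N$ with entries

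$$
\nu_1=a(r_\ell)(1-r_\ell^2)g_\ell'(r_\ell),
\qquad
\nu_j=a(r_\ell)(\lambda_j-\lambda_\ell)\quad(j\ne1,\ell).
$$

These are positive for $j<\ell$ and negative for $j>\ell$.

Let $\nu=\min_{j\ne\ell}|\nu_j|>0$. Choose a coordinate ball $U$ about $p$ and a time $T$ such that $\|D_zF(t,z)-N\|\le\nu$ for $z\in U$ and $t\ge T$.

For two solutions as in the theorem, put $w=z-\tilde z$. Since $U$ is convex, the mean value inequality gives $\|\dot w-Nw\|\le\nu\|w\|$ for $t\ge t_0$. The quantity

$$
q=\sum_{j<\ell}w_j^2-\sum_{j>\ell}w_j^2
$$

therefore satisfies

$$
\tfrac12\dot q\ \ge\ \sum_{j\ne\ell}|\nu_j|\,w_j^2-\nu\|w\|^2\ \ge\ 0.
$$

Both solutions converge to $p$, so $q(t)\to0$. Hence $q(t_0)\le0$, which is (4). $\square$

## D Proof of the Main Theorem

*Proof of Theorem 4.1.* Part 1 follows from Theorem 2.2, since an exceptional solution converges to some $p_\ell^\pm$.

For part 2, an exceptional solution in the given class has its limit in $\operatorname{span}\{e_1,e_\ell\}$. That limit is $p_\ell^+$ or $p_\ell^-$, according to the eventual sign of the $\ell$-th coordinate. Take two such solutions with the same sign, and apply (4) at a sufficiently large time $t_0$. The right side is zero, so they agree at $t_0$ in every coordinate $j\ne\ell$. They lie in the same hemisphere, so they also agree in coordinate $\ell$. By uniqueness for (2), they coincide.

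For part 3, fix $p=p_\ell^\pm$ and take $U,T$ from Theorem 3.1. For an integer $n\ge T$, let $W_n$ be the set of positions at time $n$ of the solutions that converge to $p$ and lie in $U$ for all $t\ge n$. By (4), the coordinates $(y_j)_{j<\ell}$ are a 1-Lipschitz function of $(y_j)_{j>\ell}$ on $W_n$. So $W_n$ is a Lipschitz graph over a subset of $\mathbb R^{d-\ell}$, or at most one point if $\ell=d$. It is null because $d-\ell<d-1$.

The map $y(0)\mapsto y(n)$ is a $C^1$ diffeomorphism of the sphere, so the preimage of $W_n$ is also null. As $p$ and $n$ vary, these countably many preimages cover all exceptional initial values. $\square$

*Proof of Corollary 4.2.* The set of initial configurations for which every token converges to $\pm e_1$ is Borel, because solutions depend continuously on their initial data. For $L=1$, it has full measure by Theorem 4.1(3).

For $L>1$, the first $L-1$ tokens do not depend on the last. By induction, they converge to $\pm e_1$ for almost every choice of their initial values. For each such choice, Theorem 4.1(3) gives the same conclusion for almost every $x_L(0)$. Fubini's theorem completes the induction. $\square$

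## E Arbitrary Query–Key Matrices

*Proof of Proposition 2.3.* Since $\mathcal T(t)$ is bounded, $a_{LL}$ is bounded below by a positive constant. For $j\ge2$, equation (1) gives

$$
\dot y_j=\big(a_{LL}\lambda_j(t)-\mu(t)\big)y_j+O(\varepsilon),
$$

where $\mu(t)$ does not depend on $j$. Passing to the unit vector $\omega=(y_j/R)_{j\ge2}$ removes $\mu$:

$$
\dot\omega_j=a_{LL}\,\omega_j\sum_{i\ge2}\big(\lambda_j(t)-\lambda_i(t)\big)\omega_i^2+O(\varepsilon/R).
$$

In particular, $\dot\omega$ is bounded for large $t$. With all indices in $\{2,\dots,d\}$,

$$
\frac d{dt}\Big(-\frac12\sum_j j\,\omega_j^2\Big)
=a_{LL}\sum_{i<j}(j-i)\big(\lambda_i(t)-\lambda_j(t)\big)\omega_i^2\omega_j^2+o(1)
\ \ge\ c\sum_{i<j}\omega_i^2\omega_j^2-o(1)
$$

for some $c>0$. On the unit sphere, the last sum vanishes only at the vectors $\pm e_k$. Lemma F.1 gives the claim. $\square$

## F Technical Lemma

**Lemma F.1.** *Let $u(t)$, $t\ge t_0$, be a $C^1$ curve on a unit sphere, with bounded derivative. On that sphere, let $\Phi$ be a $C^1$ function, and let $D\ge0$ be continuous with finitely many zeros. If*

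$$
\frac d{dt}\Phi(u(t))\ge D(u(t))-o(1)\qquad(t\to\infty),
$$

*then $u(t)$ converges to a zero of $D$.*

*Proof.* We first show that the bounded function $\phi(t)=\Phi(u(t))$ converges. If it does not, choose $c$ strictly between $\liminf\phi$ and $\limsup\phi$, different from the finitely many values of $\Phi$ on $\{D=0\}$. Then $D$ has a positive minimum on the compact set $\{\Phi=c\}$. Hence $\dot\phi(t)>0$ at every sufficiently large $t$ with $\phi(t)=c$. But $\phi$ descends from above $c$ to below $c$ at arbitrarily late times, and $\dot\phi\le0$ when such a descent first reaches $c$. This is a contradiction.

Since $\phi$ converges,

$$
0\le\int_t^{t+1}D(u(\tau))\,d\tau\le\phi(t+1)-\phi(t)+o(1)\longrightarrow0.
$$

The integrand is nonnegative and uniformly continuous, so $D(u(t))\to0$. Thus $u(t)$ approaches the finite set $\{D=0\}$. Being continuous, it converges to one point of that set. $\square$
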